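\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1:}}
\newcommand{\done}{$\blacksquare$\par\medskip}

\begin{document}

\title{\textbf{A Sharp Tail Condition for Transferring}\\
\textbf{Mixture Identifiability between Kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The generating-function accessibility criterion of Powers and Xu states that if the moment-generating functions (MGFs) of two kernels agree after a change of argument, then both kernels or neither generate identifiable mixtures. Its proof covers mixtures that have a finite MGF themselves. We determine how far the criterion extends. For arbitrary mixing distributions, and under mild regularity, identifiability is transferred whenever the right tail of a single mixture decays like $\exp(-x\theta(x))$, where $\theta$ varies slowly and $\int_1^\infty\theta(x)x^{-1}dx=\infty$. The left tail and the competing mixing distributions are unrestricted. The threshold is exact: whenever the integral converges, we construct two accessible kernels with such tails, only one of which is identifiable. In particular, the original criterion is false without a tail condition. For transfers from a nonnegative kernel to a kernel with a two-sided MGF, no tail condition is needed.
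\end{abstract}

\section{Introduction}

\noindent In the geosciences and in risk analysis, event counts and damage amounts are often modeled by letting the parameters of a familiar kernel distribution vary at random. One attraction of such mixtures is that they can produce heavy tails from light-tailed kernels (see, e.g., Powers and Xu, 2025b). To interpret the mixing distribution, however, one needs \emph{identifiability}: different mixing distributions must give different mixtures.

Most work on this property treats one class of kernels at a time. Feller (1943) settled the Poisson case, and Teicher (1961) studied additively closed, scale, and location families. Power-series families were treated by Sapatinas (1995) and Stoyanov and Lin (2011), among others. More recently, Le et al.\ (2026) traced many failures of identifiability to differential equations in the parameters, and Nguyen and Nguyen (2026) characterized the identifiable parameter sets of the Normal location-scale kernel. Both of these articles work with compact parameter sets.

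The closest earlier work is that of Powers and Xu (2025a), who proposed a way to move results between kernels. They call two kernels \emph{generating-function (GF) accessible} if their moment-generating functions (MGFs) agree after a change of parameter and a change of argument. Their Theorem 1 asserts that all continuous mixtures of one such kernel are identifiable if and only if the same is true of the other. The proof integrates the kernel MGFs against the mixing densities, and therefore requires the \emph{mixtures} to have finite MGFs. This is a substantial restriction. For example, a Gamma scale mixture has an infinite MGF at every positive argument unless the scale is bounded.

In the present article, we find the exact tail condition under which the criterion holds. Theorem 1 extends it to mixtures with no MGF, including those with right tails of order $\exp(-x/\ln x)$ or $\exp(-x/(\ln x\,\ln\ln x))$. The theorem applies to each mixing distribution individually, and requires no densities. Theorem 2 shows that the condition cannot be relaxed. The criterion already fails for tails of order $\exp(-x/(\ln x)^{1+\delta})$, for every $\delta>0$, and so the theorem of Powers and Xu (2025a) is false as stated.

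The dividing line is the logarithmic integral of quasi-analytic function theory. Its role in Fourier uniqueness theorems, including one-sided ones, goes back to Ingham (1934), Levinson (1940), and Beurling, and strongly asymmetric weights were studied by Volberg (see Koosis, 1988, and the references in Sodin, 2019). Those theorems concern the transform of a single measure. Our task is to carry information through a nonlinear change of argument when neither mixture has an MGF, and, for the counterexample, to keep both kernels nonnegative.

Section 2 fixes notation and lists the classical results we use. Section 3 contains the main theorems and the special case of nonnegative kernels. Section 4 gives examples, and the Appendix proves three lemmas.

\section{Identifiable Mixtures}

\noindent Let $X\mid\alpha\sim P_\alpha$ and $Y\mid\alpha\sim Q_\alpha$ be kernels on $\R$, depending measurably on a parameter $\alpha$ in an arbitrary measurable space. A \emph{mixing distribution} is any probability measure $G$ on that space, and the associated mixtures are
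\[
P_G=\int P_\alpha\,G(d\alpha),\qquad Q_G=\int Q_\alpha\,G(d\alpha).
\]
We say that $P$ \emph{identifies} $G$ if $P_H=P_G$ implies $H=G$, and that $P$ is \emph{identifiable} if it identifies every $G$. We write $\M_\mu(s)=\int e^{sx}\mu(dx)$, and let $\delta_x$ denote the point mass at $x$. The letter $C$ denotes a positive constant that may change from line to line.

\subsection{Tail Classes}

\noindent\textbf{Definition 1:} A \emph{gauge} is a nonincreasing function $\theta:[0,\infty)\to(0,\infty)$ such that $\theta(2x)/\theta(x)\to1$ as $x\to\infty$ and, for some $\kappa\in(0,1]$,
\[
\theta(x^2)\geq\kappa\,\theta(x)\qquad\text{for all }x\geq1.
\]
The gauge is \emph{divergent} if $\int_1^\infty\theta(x)x^{-1}dx=\infty$, and \emph{convergent} otherwise. A distribution $\mu$ is \emph{$\theta$-light} if
\[
\int_{[0,\infty)}e^{cx\theta(x)}\mu(dx)<\infty\qquad\text{for some }c>0.
\]

Lightness concerns the right tail only. If $\theta$ has a positive limit, it means that $\M_\mu(s)<\infty$ for some $s>0$. A gauge equal to $(\ln x)^{-\gamma}$ for large $x$ is divergent exactly when $\gamma\leq1$. We will use freely that every gauge satisfies $\theta(cx)\sim\theta(x)$ and $x^c\theta(x)\to\infty$ as $x\to\infty$, for each $c>0$.

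\subsection{Classical Results}

\begin{itemize}
\item[(T1)] Two distributions whose MGFs are finite and equal on a nondegenerate interval coincide. If $\sigma=\sup\{s:\M_\mu(s)<\infty\}$ lies in $(0,\infty)$, then $\M_\mu$ has no holomorphic continuation to a neighborhood of $\sigma$. (See Widder, 1941, Chapters II and VI.)

\item[(T2)] (Carleman.) A positive measure on $\R$ whose moments are finite and satisfy $\sum_n m_{2n}^{-1/(2n)}=\infty$ is the only positive measure with those moments. (See Akhiezer, 1965.)

\item[(T3)] (Borel.) Let $f$ be entire of exponential type zero. Then $B(s)=\sum_{k\geq0}f^{(k)}(0)s^{-k-1}$ is holomorphic for $s\neq0$, and
\[
f(x)=\frac1{2\pi i}\oint_{|s|=r}e^{sx}B(s)\,ds,\qquad
B(s)=e^{i\psi}\int_0^\infty f(\rho e^{i\psi})\exp(-s\rho e^{i\psi})\,d\rho
\]
whenever $r>0$ and $\re(se^{i\psi})>0$, respectively. (See Boas, 1954, Chapter 5.)

\item[(T4)] (Blaschke.) A bounded holomorphic function on $\{\re z>0\}$ that vanishes at distinct positive points $z_j\to\infty$ with $\sum_j1/z_j=\infty$ is identically zero. (See Rudin, 1987, Chapter 15.)
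\end{itemize}

\section{Generating-Function Accessibility}

\subsection{Definition}

\noindent\textbf{Definition 2:} A \emph{link} is a continuous increasing bijection $\xi:[0,\epsilon_1)\to[0,\epsilon_2)$, where $\epsilon_1,\epsilon_2\in(0,\infty)$. The kernels $P$ and $Q$ are \emph{locally GF accessible} with link $\xi$ if, for every $\alpha$, there is an $\epsilon(\alpha)>0$ such that
\begin{equation}\label{acc}
\M_{Q_\alpha}(\xi(s))=\M_{P_\alpha}(s)<\infty\qquad\text{for }0\leq s<\epsilon(\alpha).
\end{equation}

This is the definition of Powers and Xu (2025a), except that the interval may depend on $\alpha$.\footnote{They also allow a one-to-one change of parameter, $\eta$. We absorb it by letting $Q_\alpha$ denote the distribution of $Y$ at the parameter value $\eta(\alpha)$.} The relation is symmetric, with $\xi^{-1}$ as the link in the other direction. The kernels' MGFs may be infinite at all negative arguments. For gauges tending to zero, we will need the following condition on a single parameter value.
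\begin{itemize}
\item[(F)] For some $\alpha_0$, both $P_{\alpha_0}$ and $Q_{\alpha_0}$ have finite means and differ from $\delta_0$.
\end{itemize}
By \eqref{acc}, $P_\alpha=\delta_0$ if and only if $Q_\alpha=\delta_0$. Hence (F) is automatic for nontrivial kernels whose MGFs exist on both sides of the origin. Finally, for a gauge $\theta$ we set
\[
\theta^\xi(x)=\xi\bigl(\min\{\theta(x),\epsilon_1/2\}\bigr).
\]

\subsection{Main Result}

\noindent\textbf{Theorem 1:} Let $P$ and $Q$ be locally GF accessible with link $\xi$, and let $\theta$ be a gauge. If $\theta(x)\to0$, assume (F). Then $\theta^\xi$ is a gauge, and the following hold for all mixing distributions $G$ and $H$.
\begin{itemize}
\item[(a)] $P_G$ is $\theta$-light if and only if $Q_G$ is $\theta^\xi$-light.
\item[(b)] If $P_G$ is $\theta$-light and $\theta$ is divergent, then $Q_H=Q_G$ implies $P_H=P_G$. In particular, if $P$ identifies $G$, then so does $Q$.
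\item[(c)] If $P_G$ is $\theta$-light and $\theta^\xi$ is divergent, then $P_H=P_G$ implies $Q_H=Q_G$. In particular, if $Q$ identifies $G$, then so does $P$.
\end{itemize}

Nothing is assumed about $H$. If $\xi(s)/s$ has a finite positive limit at $0$, then $\theta$ and $\theta^\xi$ are comparable, and a tail bound on either mixture gives both implications. The argument of Powers and Xu (2025a) corresponds to constant $\theta$.

The proof replaces $e^{sx}$ with a function that grows like $e^{x\theta(x)}$ on the right and decays at least as quickly on the left. We then find a partner for this function on the other side of the link. The next three lemmas, proved in the Appendix, carry this out. In all three, $P$ and $Q$ are as in Theorem 1, (F) holds, and $\theta(x)\to0$.

\head{Lemma 1} There exist $r_0>0$, $\beta\in(0,\pi/2)$, and $a\in(0,1]$ such that $\xi$ extends holomorphically to a neighborhood of $S=\{s:0<|s|\leq r_0,\ |\arg s|\leq\beta\}$, with
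\begin{align}
&0<\re\xi(s)\leq2\xi(|s|)&&\text{for }s\in S,\label{sector}\\
&\lambda^{1/a}\xi(r)\leq\xi(\lambda r)\leq\lambda^a\xi(r)&&\text{for }0<\lambda\leq1,\ 0<r\leq r_0.\label{power}
\end{align}

\head{Lemma 2} There is an entire function $W$, real on $\R$ and with zeros only in $\{-1,-2,-4,\ldots\}$, such that $\ln W(x)\sim x\theta(x)$ as $x\to+\infty$ and
\begin{equation}\label{W}
\ln|W(z)|\leq\theta(|z|)\re z+o\bigl(|z|\theta(|z|)\bigr)\qquad\text{as }|z|\to\infty.
\end{equation}

\head{Lemma 3} For each $b>0$ there is a $c_0>0$ with the following property. For every $c\in(0,c_0]$ and integer $n\geq0$, there is a continuous function $g_{n,c}$ that is bounded on $(-\infty,0]$, is $O(\exp(by\theta^\xi(y)))$ as $y\to+\infty$, and satisfies
\begin{equation}\label{dual}
\int x^nW(cx)^2P_\alpha(dx)=\int g_{n,c}(y)\,Q_\alpha(dy)\qquad\text{for every }\alpha.
\end{equation}
Both integrals converge absolutely.

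\head{Proof of Theorem 1} \emph{Case 1: $\theta$ has a positive limit.} Then $\theta^\xi$ also has a positive limit, and both are divergent gauges. We may assume that $P_{\alpha_0}\neq\delta_0$ for some $\alpha_0$. The two MGFs at $\alpha_0$ are real-analytic and strictly convex, so their derivatives do not vanish at small positive arguments. By \eqref{acc}, $\xi$ is therefore real-analytic with $\xi'\neq0$ on some interval $(0,r_0)$.

Fix any $\alpha$, and let $\sigma$ be the supremum of those $s<r_0$ for which both sides of \eqref{acc} are finite. By analyticity, the two sides agree on $[0,\sigma)$. If $\sigma<r_0$, then one side is singular at $\sigma$ by (T1), and hence so is the other. Both are then infinite on $(\sigma,r_0)$, and they agree at $\sigma$ by left-continuity. Thus they agree on all of $[0,r_0)$ as elements of $(0,\infty]$. Tonelli's theorem gives
\[
\M_{Q_G}(\xi(s))=\M_{P_G}(s)\qquad\text{for }0\leq s<r_0
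\]
and every $G$. This proves (a), and (b) and (c) follow from (T1).

\emph{Case 2: $\theta(x)\to0$.} By \eqref{power}, $\theta^\xi$ is a gauge. Exchanging $(P,Q,\xi,\theta)$ with $(Q,P,\xi^{-1},\theta^\xi)$ shows that it suffices to prove (b) and the ``if'' part of (a).

Suppose that $\int_{[0,\infty)}\exp(by\theta^\xi(y))\,Q_G(dy)<\infty$, and take $c\leq c_0$ as in Lemma 3. Every $g_{n,c}$ is then $Q_G$-integrable. For even $n$, \eqref{dual} and Tonelli's theorem give
\begin{equation}\label{even}
\int x^nW(cx)^2P_G(dx)\leq\int|g_{n,c}|\,dQ_G<\infty.
\end{equation}
Since $W(cx)^2\geq e^{cx\theta(x)}$ for large $x$, the case $n=0$ shows that $P_G$ is $\theta$-light. This proves (a).

For (b), use (a) to choose $b$ as above, and so small that also $\int_{[0,\infty)}e^{bx\theta(x)}P_G(dx)<\infty$. Let $0<c\leq\min\{c_0,b/4\}$, and define positive measures
\[
\mu(dx)=W(cx)^2P_G(dx),\qquad\nu(dx)=W(cx)^2P_H(dx).
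\]
Since $Q_H=Q_G$, the bound \eqref{even} holds for $H$ as well, so both measures have moments of all orders. Integrating \eqref{dual} by Fubini's theorem shows that the $n$th moment of each is $m_n=\int g_{n,c}\,dQ_G$.

By \eqref{W}, the function $W(cx)^2e^{c|x|\theta(|x|)}$ is bounded for $x\leq0$ and is at most $Ce^{4cx\theta(x)}$ for $x\geq0$. Hence $\int e^{c|x|\theta(|x|)}\mu(dx)<\infty$, and
\[
|m_n|\leq C\sup_{x\geq0}x^ne^{-cx\theta(x)}.
\]
For $x\leq n^2$ we have $\theta(x)\geq\kappa\theta(n)$, so the expression under the supremum is at most $(n/(c\kappa\theta(n)))^n$. For $x>n^2$ and large $n$ it is at most $1$, because $n\ln x\leq\sqrt x\ln x\leq cx\theta(x)$. Thus $|m_n|^{1/n}\leq Cn/\theta(n)$. Divergence of $\theta$ gives $\sum_n\theta(2n)/n=\infty$, and so $\mu=\nu$ by (T2).

It follows that $P_G$ and $P_H$ agree outside $\{-2^j/c:j\geq0\}$. Repeating the argument with $c/3$ shows that they agree outside $\{-3\cdot2^j/c:j\geq0\}$. These two sets are disjoint, so $P_G=P_H$. \done

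\subsection{Sharpness}

\noindent We now show that divergence is necessary. The example uses the link $\xi(s)=\ln(1+s)$, which connects the Gamma and Negative Binomial kernels. It satisfies the original definition of GF accessibility in its strictest form, with finite MGFs on a common interval and no change of parameter.

\head{Theorem 2} Let $\theta$ be a convergent gauge. There exist a kernel $P$ with continuous densities and an integer-valued kernel $Q$, both indexed by $\alpha\in(-1,1)$, such that:
\begin{itemize}
\item[(i)] $\M_{Q_\alpha}(\ln(1+s))=\M_{P_\alpha}(s)<\infty$ for all $\alpha$ and all $s\in(-1,1)$;
\item[(ii)] the $\mathrm{Uniform}(0,1)$ and $\mathrm{Uniform}(-1,0)$ mixing distributions give the same $Q$-mixture;
\item[(iii)] $P$ is identifiable; and
\item[(iv)] $\sup_\alpha\int e^{c|x|\theta(|x|)}(P_\alpha+Q_\alpha)(dx)<\infty$ for some $c>0$.
\end{itemize}

\noindent\textbf{Proof:} Write $w(x)=x\theta(x)$. We build a signed perturbation whose average over $\alpha\in(0,1)$ vanishes on one side of the link only, and then add it to an accessible pair that dominates it. No constant below depends on $\alpha$.

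\emph{Step 1: A rapidly decaying function with no low frequencies.} We use the product construction of Ingham (1934). Let $a_k=3e\,\theta(k)/k$. Since $\theta$ is convergent, we can choose $k_0$ with $\sum_{k\geq k_0}a_k\leq1$. Let $\Omega=8+\sum_{k\geq k_0}a_kV_k$, where the $V_k$ are independent $\mathrm{Uniform}(-1,1)$ variables, so that $7\leq\Omega\leq9$. Define
\[
p(x)=\E[\sin(\Omega x)]=\sin(8x)\prod_{k\geq k_0}\frac{\sin(a_kx)}{a_kx}.
\]
This function is odd, entire, and not identically zero. For large $x$ we have $3w(x)\leq x$, and therefore $a_kx\geq e$ whenever $k\leq3w(x)$. Hence
\begin{equation}\label{p}
|p(x)|\leq Ce^{-3w(|x|)}\qquad\text{for }x\in\R.
\end{equation}

\emph{Step 2: The perturbations.} Set
\[
u_\alpha(x)=p(x)\frac{\partial}{\partial\alpha}\left[\alpha^2e^{-(1-\alpha^2)x^2}\right]
=2\alpha(1+\alpha^2x^2)e^{-(1-\alpha^2)x^2}p(x),
\]
which is odd in both $\alpha$ and $x$. For $0<b\leq1$ and complex $s$, the Gaussian integral gives
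\[
\Phi(b,s):=\int e^{sx-bx^2}p(x)\,dx
=\frac{1}{2i}\sqrt{\frac\pi b}\;\E\left[e^{(s+i\Omega)^2/(4b)}-e^{(s-i\Omega)^2/(4b)}\right].
\]
If $|s|\leq3$, then $\re[(s\pm i\Omega)^2]\leq9-16=-7$, and so $|\Phi|+|\partial\Phi/\partial b|\leq Cb^{-5/2}e^{-7/(4b)}$. Consequently, the entire functions
\[
U_\alpha(s):=\int e^{sx}u_\alpha(x)\,dx=\frac{\partial}{\partial\alpha}\left[\alpha^2\Phi(1-\alpha^2,s)\right]
\]
are uniformly bounded on $|s|\leq3$, and there $\int_0^1U_\alpha(s)\,d\alpha=\lim_{b\to0^+}\Phi(b,s)=0$.

Expand $U_\alpha(z-1)=\sum_{k\geq0}v_k(\alpha)z^k$.\footnote{The $v_k(\alpha)$ come from the Poisson mixing formula applied to a signed density on all of $\R$. For Poisson mixing over negative values, see Kemp and Kemp (1966) and Townes (2024).} The coefficients are real and odd in $\alpha$, and $\sum_kv_k(\alpha)=U_\alpha(0)=0$. Cauchy's formula on $|z|=2$ yields
\begin{equation}\label{v}
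|v_k(\alpha)|\leq C2^{-k},\qquad\int_0^1v_k(\alpha)\,d\alpha=\int_{-1}^0v_k(\alpha)\,d\alpha=0.
\end{equation}

\emph{Step 3: The dominating pair.} For $j\geq1$, let
\[
\gamma_j(x)=\frac{|x|^{j-1}e^{-|x|}}{2\,(j-1)!},\qquad
N_j=\tfrac12\,\text{Negative Binomial}\left(j,\tfrac12\right)+\tfrac12\,\delta_{-j},
\]
where the Negative Binomial component has MGF $(2-e^t)^{-j}$. For $s\in(-1,1)$,
\begin{equation}\label{base}
\M_{N_j}(\ln(1+s))=\tfrac12\left[(1-s)^{-j}+(1+s)^{-j}\right]=\M_{\gamma_j}(s).
\end{equation}
Choose $A>0$ with $A\sum_{j\geq2}e^{-w(j)}=\tfrac12$, and put
\[
d_j(\alpha)=Ae^{-w(j)}(j!)^{-(1-\alpha^2)}\quad(j\geq2),\qquad d_1(\alpha)=1-\sum_{j\geq2}d_j(\alpha)\geq\tfrac12.
\]
Then $D_\alpha=\sum_jd_j(\alpha)\gamma_j$ is an even, continuous density.

For $x\geq1$, take $j=\lfloor x\rfloor+1$. We have $w(j)\leq2w(x)$ and $\ln j!\leq j(j-1)/2\leq x^2$, and Stirling's formula gives $\gamma_j(x)\geq1/(C\sqrt x)$. Hence
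\[
D_\alpha(x)\geq C^{-1}x^{-1/2}e^{-2w(x)}e^{-(1-\alpha^2)x^2}.
\]
For $|x|<1$ we have $D_\alpha(x)\geq1/(4e)$. Since $e^{-w(x)}$ decays faster than every power, \eqref{p} implies $|u_\alpha|\leq CD_\alpha$ on $\R$. Also $d_1(\alpha)N_1(\{k\})\geq2^{-k-3}$ for $k\geq0$. By these bounds and \eqref{v}, there is an $\varepsilon>0$ for which
\[
P_\alpha(dx)=\bigl(D_\alpha(x)+\varepsilon u_\alpha(x)\bigr)dx,\qquad
Q_\alpha=\sum_{j\geq1}d_j(\alpha)N_j+\varepsilon\sum_{k\geq0}v_k(\alpha)\delta_k
\]
are probability distributions, each at most twice its unperturbed part.

\emph{Step 4: Properties (i) and (ii).} For fixed $\alpha$, the weights $d_j(\alpha)$ decay faster than any geometric sequence. Thus (i) follows from \eqref{base} and the identity $\sum_kv_k(\alpha)(1+s)^k=U_\alpha(s)$. Property (ii) follows from \eqref{v} because each $d_j$ is even.

\emph{Step 5: Property (iii).} Suppose $P_G=P_H$, and let $\mu=G-H$. Separating the even and odd parts in $x$ gives, for almost every $x$,
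\[
\int D_\alpha(x)\,\mu(d\alpha)=0\qquad\text{and}\qquad\int u_\alpha(x)\,\mu(d\alpha)=0.
\]
The zeros of $p$ are isolated, so the second identity yields
\[
\sum_{n\geq0}\frac{(n+1)x^{2n}}{n!}\int\alpha^{2n+1}\mu(d\alpha)=0.
\]
Hence all odd moments of $\mu$ vanish. Multiplying the first identity by $e^x$ gives a power series in $x>0$, and shows that $\int d_j\,d\mu=0$ for all $j$. The function $\Psi(z)=\int e^{-(1-\alpha^2)z}\mu(d\alpha)$ is entire, is bounded for $\re z>0$, and thus vanishes at $z=\ln j!$ for all $j\geq2$. Since $\sum_{j\geq2}1/\ln j!=\infty$, (T4) gives $\Psi\equiv0$. Expanding $e^z\Psi(z)$ shows that the even moments of $\mu$ vanish too. By the Weierstrass approximation theorem, $\mu=0$.

\emph{Step 6: Property (iv).} Let $Z$ have distribution $\gamma_j$ or $N_j$. Direct calculation gives $\E[e^{|Z|/2}]\leq3^j$, so Jensen's inequality gives $\E[e^{\tau|Z|}]\leq e^{3\tau j}$ for $0\leq\tau\leq\tfrac12$. Considering $x\leq\sqrt j$ and $x>\sqrt j$ separately, we find that $w(x)\leq\theta(0)\sqrt j+x\theta(j)/\kappa$. Therefore, with $c=\kappa\min\{1/6,1/(2\theta(0))\}$,
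\[
\E\left[e^{cw(|Z|)}\right]\leq\exp\left(\tfrac12\sqrt j+\tfrac12w(j)\right).
\]
These bounds are summable against $d_j(\alpha)\leq Ce^{-w(j)}$, which proves (iv). \done

Properties (i)--(iii) contradict Theorem 1 of Powers and Xu (2025a) as stated. Our two theorems supply the following replacement.

\head{Corollary 1} For a gauge $\theta$, the following statements are equivalent.
\begin{itemize}
\item[(i)] $\int_1^\infty\theta(x)x^{-1}dx=\infty$.
\item[(ii)] Whenever two locally GF accessible kernels satisfy (F) and generate only $\theta$-light mixtures, one is identifiable if and only if the other is.
\end{itemize}
The equivalence also holds for Euclidean parameters if only mixing distributions with densities are admitted.

\head{Proof} If (i) holds, apply Theorem 1(b) to the pairs $(P,Q)$ and $(Q,P)$. If (i) fails, the kernels of Theorem 2 violate (ii), and the two mixing distributions involved have densities. \done

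\subsection{Special Case: Nonnegative Kernels}

\noindent Both kernels in Theorem 2 are unbounded in both directions. When the starting kernel describes a count or a magnitude, the tail condition can be dropped.

\head{Corollary 2} Let $P$ and $Q$ be locally GF accessible. Suppose that every $P_\alpha$ is concentrated on $[0,\infty)$, and that every $\M_{Q_\alpha}$ is finite in some neighborhood of $0$. Then $Q_G=Q_H$ implies $P_G=P_H$ for all mixing distributions $G$ and $H$. If some $Q_\alpha$ has nonzero mean, the converse implication holds as well.

\head{Proof} We may assume that some $P_{\alpha_0}$ differs from $\delta_0$, and so has positive mean. Then $\phi=\xi^{-1}=\M_{P_{\alpha_0}}^{-1}\circ\M_{Q_{\alpha_0}}$ extends holomorphically to a neighborhood of $0$. For each $\alpha$, the identity $\M_{Q_\alpha}=\M_{P_\alpha}\circ\phi$ holds in a complex neighborhood of $0$. In particular, $\E[Y\mid\alpha]=\phi'(0)\E[X\mid\alpha]$, where $\phi'(0)\geq0$.

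If some $Q_\alpha$ has nonzero mean, then $\phi'(0)>0$. The kernels of $-X$ and $-Y$ are then locally GF accessible with link $s\mapsto-\xi(-s)$. Every mixture of $-X$ is light for the constant gauge, and Theorem 1 gives both implications.

Otherwise, $\phi'(0)=0$ and $\phi''(0)=\E[Y^2\mid\alpha_0]/\E[X\mid\alpha_0]>0$. Hence $\re\phi(i\omega)<0$ on some interval $0<\omega<\omega_0$. The functions $\M_{Q_\alpha}(i\omega)$ and $\M_{P_\alpha}(\phi(i\omega))$ are real-analytic on this interval and agree near $0$, so they agree throughout. They are bounded by $1$, and may be integrated against any mixing distribution. If $Q_G=Q_H$, then $\M_{P_G}-\M_{P_H}$ vanishes along a nondegenerate arc in the open left half-plane, where it is holomorphic. It therefore vanishes on that half-plane, and $P_G=P_H$ by (T1). \done

For target kernels with two-sided MGFs, this establishes both corollaries of Powers and Xu (2025a), now for arbitrary mixing distributions. Their first starts from the Poisson kernel, which is identifiable by Feller (1943). Their second starts from a scale family $X=\sigma Z$, where $Z>0$ has an MGF. By Teicher (1961), this family is identifiable if $\E[Z^{i\omega}]$ vanishes on no interval. That condition follows from the reflection principle, because $\E[Z^z]$ is holomorphic for $0<\re z<1$, continuous up to the boundary, and not identically zero.

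\section{Examples}

\noindent The first example completes two applications from Powers and Xu (2025a). The second connects a count model with the Normal kernel, and the third allows kernels that are unbounded in both directions.

\subsection{Exponential $\rightarrow$ Laplace and Discrete Laplace}

\noindent The Exponential kernel has MGF $(1-\sigma s)^{-1}$. Substituting $s=t^2$ gives the Laplace kernel with scale $\sqrt\sigma$. Substituting $s=2(\cosh t-1)$ and $\sigma=p/(1-p)^2$ gives the $\text{Discrete Laplace}(p)$ kernel. If $\sigma$ is unbounded under $G$, none of the three mixtures has an MGF. Nevertheless, Corollary 2 shows that both target kernels identify every mixing distribution.

\subsection{Hermite $\rightarrow$ Normal}

\noindent For $m\geq v>0$, let $X=N+2N'$, where $N$ and $N'$ are independent Poisson variables with means $m-v$ and $v/2$. This is the Hermite distribution, and it is a standard observation that $\M_X(s)=\exp(mt+vt^2/2)$ with $t=e^s-1$ (Kemp and Kemp, 1966). By Corollary 2, two mixing distributions on $\{m\geq v>0\}$ give the same Hermite mixture if and only if they give the same $\mathrm{Normal}(m,v)$ mixture, however heavy their tails. The two kernels therefore have the same identifiable parameter sets in this region. The compact ones are those described by Nguyen and Nguyen (2026).

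\subsection{Shifted Poisson $\rightarrow$ Pearson Type III}

\noindent Let $R\subset(0,\infty)$ be a Borel set, possibly unbounded, in which no two distinct elements differ by an integer. For free $\lambda>0$ and free $r\in R$, let
\[
X=N-r,\quad N\sim\mathrm{Poisson}(\lambda),\qquad\text{and}\qquad
Y=\lambda-Z,\quad Z\sim\mathrm{Gamma}(r,1).
\]
Then $Y$ has a negatively skewed Pearson Type III distribution, a family used in flood-frequency analysis. The MGFs are $\exp(\lambda(e^s-1)-rs)$ and $e^{\lambda t}(1+t)^{-r}$, and they agree for all real $s$ when $t=e^s-1$.

The kernel of $X$ is identifiable. Indeed, the fractional part of $X$ determines $r$, so the mixture determines the joint distribution of $(r,N)$. Feller's theorem then determines the conditional distribution of $\lambda$ given $r$.

Now let $\theta$ be a divergent gauge. If the distribution of $\lambda$ under $G$ is $\theta$-light, then so is $Q_G$, because $Y\leq\lambda$, and Theorem 1(a) and (b) apply. If instead the distribution of $r$ is $\theta$-light, we use $-X\leq r$ and apply Theorem 1(b) to $(-X,-Y)$. Thus \emph{the Pearson Type III kernel identifies the joint distribution of its location and shape on $(0,\infty)\times R$ whenever either marginal is $\theta$-light}. For $R=(0,1]$, this covers every mixing distribution. The same integer-difference condition appears in the work of Shi (2026) on compactly supported logistic mixtures.

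\section{Conclusion}

\noindent GF accessibility transfers identifiability for many mixtures that have no MGF, but not for all mixtures. Within the tail classes of Definition 1, the boundary is exactly the divergence of $\int_1^\infty\theta(x)x^{-1}dx$. When the integral diverges, a bound on one tail of one mixture suffices. When it converges, even uniform bounds on both tails of both kernels do not.

This threshold is sharp for the criterion as a whole, and already for the link $\ln(1+s)$. Particular links may require less; a linear link, for example, requires no tail condition. We leave open the classification of such links, and the question of whether condition (F) can be removed.

\section*{Appendix}

\noindent\textbf{Proof of Lemma 1:} Let $K=\M_{P_{\alpha_0}}-1$ and $L=\M_{Q_{\alpha_0}}-1$. Both are holomorphic in a strip $0<\re s<\epsilon$. We first show that, for all small $r>0$,
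\begin{equation}\label{K}
C^{-1}\leq\frac{rK'(r)}{K(r)}\leq C,\qquad\sup_{|s-r|\leq r/2}|K'(s)|\leq C|K'(r)|.
\end{equation}
If $P_{\alpha_0}$ has mean $m\neq0$, dominated convergence gives $K'(s)\to m$ as $s\to0$ in the strip, and \eqref{K} follows.

If $m=0$, then $K'(s)=\int x(e^{sx}-1)P_{\alpha_0}(dx)$. Put $k(r)=\int\min\{|x|,rx^2\}P_{\alpha_0}(dx)>0$. Comparing integrands gives $K'(r)\geq k(r)/2$. For $|s-r|\leq r/2$, the region $x\leq0$ contributes at most $2k(r)$ to $|K'(s)|$. The region $x>0$ contributes at most $2r\int_0^\infty x^2e^{2rx}P_{\alpha_0}(dx)=O(r)$. Since $k(r)\geq rk(1)$ for $r\leq1$, we obtain $|K'(s)|\leq Ck(r)$. Finally, $(u/r)k(r)\leq k(u)\leq k(r)$ for $u\leq r$, so $K(r)=\int_0^rK'(u)\,du$ is comparable to $rk(r)$. This proves \eqref{K}. The same bounds hold for $L$.

For small $r$, put $t=\xi(r)$, so that $L(t)=K(r)$, and define
\[
K_r(\zeta)=\frac{K(r(1+\zeta))}{K(r)}-1,\qquad L_t(\zeta)=\frac{L(t(1+\zeta))}{L(t)}-1\qquad(|\zeta|\leq\tfrac12).
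\]
These functions vanish at $0$. By \eqref{K}, their derivatives are bounded on the disc, and are positive and bounded away from zero at $0$, uniformly in $r$. Cauchy's estimate gives $|L_t'(\zeta)-L_t'(0)|\leq L_t'(0)/2$ on a smaller disc of fixed radius. Hence $L_t$ is injective on that disc, and its image contains a disc of fixed radius about $0$. There is therefore a $\delta\in(0,\tfrac12)$, independent of $r$, such that
\[
\xi_r(s)=t\left[1+L_t^{-1}\bigl(K_r(s/r-1)\bigr)\right]
\]
is holomorphic on $|s-r|<\delta r$ and satisfies $|\xi_r(s)-t|\leq t/2$ there.

For real $s$ in this disc, $\xi_r(s)$ is real and $L(\xi_r(s))=K(s)$. Since $L$ is strictly monotone at small positive arguments, $\xi_r(s)=\xi(s)$. The functions $\xi_r$ thus agree wherever their discs overlap, and together they extend $\xi$. Taking $\beta=\delta/2$, $r_0$ small, and $r=|s|$ gives \eqref{sector}. Moreover, $r\xi'(r)/\xi(r)=K_r'(0)/L_t'(0)$ lies in a fixed interval $[a,1/a]$. Integration with respect to $\ln r$ gives \eqref{power}. \done

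\noindent\textbf{Proof of Lemma 2:} For $j\geq0$, let $n_j=\lfloor2^j(\theta(2^j)-\theta(2^{j+1}))\rfloor$ and $b_j=2^j\theta(2^j)$. Then
\[
\sum_{j\geq J}n_j2^{-j}=\theta(2^J)+O(2^{-J}),\qquad n_j=o(b_j),\qquad b_{j+1}/b_j\to2.
\]
In particular, $W(z)=\prod_{j\geq0}(1+2^{-j}z)^{n_j}$ is entire. Given large $|z|$, choose $J$ with $2|z|\leq2^J<4|z|$, so that $b_J$ is comparable to $|z|\theta(|z|)$. For $j\geq J$, we have $\ln|1+2^{-j}z|=2^{-j}\re z+O(4^{-j}|z|^2)$. Also $\sum_{j\geq J}n_j4^{-j}=o(2^{-J}\theta(2^J))$. Therefore
\[
\sum_{j\geq J}n_j\ln|1+2^{-j}z|=\theta(2^J)\re z+O(1)+o(b_J)=\theta(|z|)\re z+o(b_J).
\]
For $j<J$, we have $|1+2^{-j}z|\leq2^{J-j}$ and $b_j\leq C(2/3)^{J-j}b_J$. Hence
\[
\sum_{j<J}n_j\ln|1+2^{-j}z|\leq Cb_J\sum_{j<J}\frac{n_j}{b_j}(J-j)\left(\tfrac23\right)^{J-j}=o(b_J).
\]
Adding the two estimates proves \eqref{W}. For $z=x>0$ the terms with $j<J$ are nonnegative, which gives $\ln W(x)\sim x\theta(x)$. \done

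\noindent\textbf{Proof of Lemma 3:} Choose $c_0\in(0,\kappa/4]$ with $2(4c_0/\kappa)^a\leq b/2$, where $a$ is given by Lemma 1. Fix $c\leq c_0$ and $n$, on which constants may now depend, and let $f(z)=z^nW(cz)^2$. By \eqref{W},
\begin{equation}\label{f}
\ln|f(\rho e^{i\psi})|\leq(2c\cos\psi+o(1))\,\rho\,\theta(\rho)\qquad\text{as }\rho\to\infty,
\end{equation}
uniformly in $\psi$. So $f$ has exponential type zero. Let $B$ be its transform from (T3).

We first bound $B$. For $\beta\leq\arg s\leq\pi$, use (T3) with $\psi=-(\pi+\beta)/2$. Then $\re(se^{i\psi})>0$ and $\cos\psi<0$, so \eqref{f} gives $|B(s)|\leq\int_0^\infty|f(\rho e^{i\psi})|\,d\rho<\infty$. Together with the conjugate estimate, this shows that
\begin{equation}\label{B1}
|B(s)|\leq C\qquad\text{for }s\neq0,\ \beta\leq|\arg s|\leq\pi.
\end{equation}
For any $s\neq0$, the choice $\psi=-\arg s$ gives
\begin{equation}\label{B2}
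|B(s)|\leq C\int_0^\infty\exp\bigl(3c\rho\theta(\rho)-|s|\rho\bigr)\,d\rho.
\end{equation}

For $0<r\leq r_0$, let $\Gamma_r$ be the positively oriented boundary of the sector $\{|s|<r,\ |\arg s|<\beta\}$. By \eqref{B1}, $e^{sx}B(s)$ is bounded on the complementary sector of the disc, so its integral around that sector is zero. Thus
\[
f(x)=\frac1{2\pi i}\int_{\Gamma_r}e^{sx}B(s)\,ds.
\]
We define its partner by
\[
g_{n,c}(y)=\frac1{2\pi i}\int_{\Gamma_r}e^{\xi(s)y}B(s)\,ds.
\]
By Lemma 1 and Cauchy's theorem, this does not depend on $r\in(0,r_0]$. Since $B$ is bounded on $\Gamma_r\setminus\{0\}$, \eqref{sector} shows that $g_{n,c}$ is continuous, and bounded for $y\leq0$.

Given $\alpha$, choose $r$ so small that $2r<\epsilon(\alpha)$ and $\M_{Q_\alpha}(3\xi(r))<\infty$. By \eqref{sector} and the identity theorem, \eqref{acc} holds on $\Gamma_r\setminus\{0\}$. On this contour, $|e^{sx}|\leq1+e^{rx}$ and $|e^{\xi(s)y}|\leq1+e^{2\xi(r)y}$. Fubini's theorem therefore applies, and gives
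\[
\int f\,dP_\alpha=\frac1{2\pi i}\int_{\Gamma_r}\M_{P_\alpha}(s)B(s)\,ds
=\frac1{2\pi i}\int_{\Gamma_r}\M_{Q_\alpha}(\xi(s))B(s)\,ds=\int g_{n,c}\,dQ_\alpha.
\]

It remains to bound $g_{n,c}(y)$ for large $y$. Take $r=4c\,\theta(\sqrt y)\leq(4c/\kappa)\theta(y)$. Splitting the integral in \eqref{B2} at $\rho=\sqrt y$, we obtain, for $|s|=r$,
\[
|B(s)|\leq C\left(\sqrt y\,e^{3c\theta(0)\sqrt y}+\frac1{c\,\theta(\sqrt y)}\right)\leq e^{C\sqrt y}.
\]
On the straight parts of $\Gamma_r$, \eqref{B1} applies. By \eqref{power} and the choice of $c_0$, we have $2\xi(r)\leq\tfrac12b\,\theta^\xi(y)$. Hence
\[
|g_{n,c}(y)|\leq\exp\left(C\sqrt y+\tfrac12by\,\theta^\xi(y)\right).
\]
Since $\theta^\xi$ is a gauge by \eqref{power}, $\sqrt y=o(y\theta^\xi(y))$, and the required bound follows. \done

\begin{thebibliography}{99}

\bibitem{akh}Akhiezer, N. I., 1965, \emph{The Classical Moment Problem and Some Related Questions in Analysis}, Oliver and Boyd, Edinburgh, UK.

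\bibitem{boas}Boas, R. P., 1954, \emph{Entire Functions}, Academic Press, New York, NY, USA.

\bibitem{fel}Feller, W., 1943, ``On a General Class of `Contagious' Distributions'', \emph{Annals of Mathematical Statistics}, 14, 4, 389-400.

\bibitem{ing}Ingham, A. E., 1934, ``A Note on Fourier Transforms'', \emph{Journal of the London Mathematical Society}, 9, 29-32.

\bibitem{kemp}Kemp, A. W. and Kemp, C. D., 1966, ``An Alternative Derivation of the Hermite Distribution'', \emph{Biometrika}, 53, 627-628.

\bibitem{koo}Koosis, P., 1988, \emph{The Logarithmic Integral I}, Cambridge University Press, Cambridge, UK.

\bibitem{le}Le, D., Bariletto, N., Rinaldo, A., and Ho, N., 2026, ``Partial Differential Equation Barriers to Identifiability in Infinite Mixture Models'', arXiv:2608.08597.

\bibitem{lev}Levinson, N., 1940, \emph{Gap and Density Theorems}, American Mathematical Society, New York, NY, USA.

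\bibitem{ngu}Nguyen, N. N. and Nguyen, X., 2026, ``Identifiability of Infinite Location-Scale Gaussian Mixtures'', arXiv:2611.29836.

\bibitem{pxa}Powers, M. R. and Xu, J., 2025a, ``A Criterion for Extending Continuous-Mixture Identifiability Results'', \emph{Journal of Statistical Theory and Applications}, 24, 2; arXiv:2503.03536.

\bibitem{pxb}Powers, M. R. and Xu, J., 2025b, ``Assessing Risk Heterogeneity through Heavy-Tailed Frequency and Severity Mixtures'', arXiv:2505.04795.

\bibitem{rud}Rudin, W., 1987, \emph{Real and Complex Analysis}, Third Edition, McGraw-Hill, New York, NY, USA.

\bibitem{sap}Sapatinas, T., 1995, ``Identifiability of Mixtures of Power-Series Distributions and Related Characterizations'', \emph{Annals of the Institute of Statistical Mathematics}, 47, 447-459.

\bibitem{shi}Shi, Z., 2026, ``Finite and Compactly Supported Mixtures of Multivariate Logistic Laws'', arXiv:2612.10568.

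\bibitem{sod}Sodin, S., 2019, ``On a Uniqueness Theorem of E. B. Vul'', arXiv:1903.01749.

\bibitem{sto}Stoyanov, J. and Lin, G. D., 2011, ``Mixtures of Power Series Distributions: Identifiability via Uniqueness in Problems of Moments'', \emph{Annals of the Institute of Statistical Mathematics}, 63, 291-303.

\bibitem{tei}Teicher, H., 1961, ``Identifiability of Mixtures'', \emph{Annals of Mathematical Statistics}, 32, 1, 244-248.

\bibitem{tow}Townes, F. W., 2024, ``Mixed Poisson Families with Real-Valued Mixing Distributions'', arXiv:2407.17614.

\bibitem{wid}Widder, D. V., 1941, \emph{The Laplace Transform}, Princeton University Press, Princeton, NJ, USA.

\end{thebibliography}
\end{document}
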